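# Block decoding by passing quantum messages can require exponentially more qubits than bitwise decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation with quantum messages optimally decodes any one bit of a linear code sent over the pure state channel. On a trellis with $2^m$ states it needs only $O(m)$ qubits per edge, together with classical messages. Here we show that decoding the whole codeword can cost exponentially more. For every binary pure state channel with distinct, nonorthogonal outputs and every $\gamma>0$, we construct codes with $O(2^m)$ trellis states whose optimal block error probability vanishes, but for which every decoder sending at most $2^{(1/2-\gamma)m}$ qubits in total over each edge fails with probability tending to one. Classical communication, local computation, and the number of passes are unrestricted, while shared entanglement counts as quantum communication. For a fixed number $k$ of receivers linked by $m$ parity checks we determine the exponent exactly: up to a factor logarithmic in the code length, the worst-case cost of near-optimal block decoding is $2^{m(k-1)/(2k)+o(m)}$ qubits. For tree codes, exactly optimal block decoding can require a number of qubits on one edge that is linear in the code length.

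## 1 Introduction

Message passing is the standard way to decode a classical code described by a graph. One of its most useful features is that decoding everything costs hardly more than decoding one bit. On a tree or a trellis, a single sweep gives the marginal of one bit, and a second sweep gives all the others. The Viterbi algorithm finds the most likely codeword with messages of the same size [1].

Renes extended belief propagation to the pure state channel by letting the nodes pass quantum messages [2]. The algorithm, now called BPQM, optimally decodes one bit of a tree code by sending one qubit over each edge, together with a classical description of that qubit's reliability. Rengaswamy et al. found that decoding the bits in sequence is block optimal for a small example [3], and Piveteau and Renes proved this for all tree codes [4]. They later extended the algorithm to trellises, obtaining a quantum version of the Viterbi algorithm [5]. BPQM has also been used to reach vanishing block error with random LDPC codes [6].

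In these block decoders the reliability information is kept in superposition, so that the computation for one bit can be reversed before the next begins. Renes already noted that many qubits must then be passed [2]. On a trellis with $S$ states the difference is large, since the quantum part of a message for one bit has $O(\log S)$ qubits while its reliability is a vector of $S$ probabilities. The reason given in [4] for making the reliability quantum concerns that particular algorithm. It leaves open whether another decoder could combine small quantum messages with gentle measurements and a great deal of classical discussion.

In this paper we show that in general none can. For every $\gamma>0$ we construct reliably decodable codes of length $n$ for which any one bit can be decoded optimally with $O(\log n)$ qubits per trellis edge, but the codeword cannot be decoded with $n^{1/2-\gamma}$. Qubits are counted over all passes, and there is no free entanglement. For the same codes $O(\sqrt n)$ qubits per edge suffice for any fixed accuracy. To our knowledge, these are the first lower bounds on the quantum messages needed for block decoding that hold for all decoders.

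That product states can be hard to distinguish locally was discovered by Bennett et al. [7]. Childs et al. bounded the resulting error [8], and Bandyopadhyay et al. studied the entanglement needed to implement a prescribed measurement [9]. Our exponents, however, have their closest relatives in set disjointness under product distributions. For a universe of size $S$, Bottesch, Gavinsky, and Klauck showed that two parties need about $S^{1/4}$ qubits [10], and Dershowitz, Oshman, and Roth that $k$ classical parties need about $S^{1-1/k}$ bits [11]. Such bounds do not apply here, since disjointness is trivial when classical communication is free. We do borrow Razborov's idea of turning a protocol into a low-degree polynomial in the overlap of the parties' sets [12]. Our decoders use distributed search in the manner of [13, 10].

We begin by describing the model. Section 3 proves the lower bound, and Section 4 constructs decoders that meet it. Section 5 treats tree codes, and Section 6 lists some open questions.

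## 2 Message passing decoding of the pure state channel

The channel maps a bit $x$ to $\cos\frac\theta2|0\rangle+(-1)^x\sin\frac\theta2|1\rangle$. We fix $\theta\in(0,\pi/2)$, which covers every pair of distinct, nonorthogonal pure states. A uniformly random word $x$ of a linear code $C\subseteq\mathbb Z_2^n$ produces the output

$$|\psi_x\rangle=\sum_{e}(-1)^{x\cdot e}\sqrt{P(e)}\,|e\rangle,\qquad P(e)=2^{-n}\prod_j\big(1+(-1)^{e_j}\cos\theta\big).\tag{1}$$

Divide the outputs among $k$ receivers and write $e=(e_1,\dots,e_k)$ accordingly. A *$q$-qubit decoder* is a finite protocol of arbitrary local quantum operations and classical communication, in each run of which at most $q$ qubits are transmitted in total. The receivers start with no shared entanglement. We write $p$ for the probability that they output $x$. A message passing decoder on a trellis is the case of one receiver per channel output, arranged along a line. If it sends at most $Q$ qubits over each edge, then merging the nodes into $k$ consecutive segments gives a $(k-1)Q$-qubit decoder.

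Refine all operations into Kraus operators, and measure all remaining systems locally at the end. Each complete record $i$ of outcomes then defines a linear functional $\langle\phi_i|$ on the channel output and an estimate $x^{(i)}\in C$, with $\sum_i|\phi_i\rangle\langle\phi_i|=\mathbb 1$. Expanding each transmitted qubit in a basis writes $\langle\phi_i|$ as a sum of at most $2^q$ tensor products. Hence the function

$$v_i(e)=(-1)^{x^{(i)}\cdot e}\langle\phi_i|e\rangle$$

is a sum of at most $2^q$ products $\prod_l\alpha_l(e_l)$. Since $x^{(i)}$ is orthogonal to $C^\perp$, completeness gives

$$\sum_i v_i(e)\overline{v_i(e')}=\mathbb 1[e=e']\qquad\text{whenever }e+e'\in C^\perp.\tag{2}$$

The success probability is

$$p=\frac1{|C|}\sum_i\Big|\sum_e v_i(e)\sqrt{P(e)}\Big|^2.\tag{3}$$

These are the only properties of the decoder that our lower bounds use.

For a coset $s$ of $C^\perp$, let $\bar P(s)$ be its probability, and let $\omega_s$ be the vector with components $\sum_{e\in s}v_i(e)\sqrt{P(e)}$. By (2), $\|\omega_s\|^2=\bar P(s)$, and so

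$$p=\frac1{|C|}\Big\|\sum_s\omega_s\Big\|^2\le p^*:=\frac1{|C|}\Big(\sum_s\sqrt{\bar P(s)}\Big)^2.\tag{4}$$

This is the known optimum, attained by the square-root measurement [14, 4].

It is useful to see what attaining $p^*$ involves. Say that the code has $m$ *crossing checks* if $C^\perp$ is spanned by $m$ vectors together with local checks, each supported on a single receiver. For $k=2$ the least such $m$ is the dimension of the minimal trellis state space at the cut [15].

The local checks can be removed without communication. Let $E_l$ be the quotient of the strings of receiver $l$ by its local checks, and let $P_l$ be the induced distribution. The sign in (1) is constant on each class. A local isometry can therefore replace the superposition over each class by a basis vector naming that class. The state again has the form (1), now with $e\in E=\bigoplus_lE_l$ and $P(e)=\prod_lP_l(e_l)$.

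After discarding redundant checks, the image of $C^\perp$ in $E$ is $\{d_a:a\in\mathbb Z_2^m\}$, with $a\mapsto d_a$ linear and injective. Choose a linear map $\kappa$ with $\kappa(d_a)=a$. Let an $m$-qubit register visit all receivers to accumulate $a=\kappa(e)$, and visit them again to add $d_a$ to $e$. Identifying each coset with its representative in $\ker\kappa$, we obtain

$$\sum_{s\in\ker\kappa}(-1)^{x\cdot s}\sqrt{\bar P(s)}\,|s\rangle|\chi_s\rangle,\qquad|\chi_s\rangle=\sum_a\sqrt{\frac{P(s+d_a)}{\bar P(s)}}\,|a\rangle.\tag{5}$$

Suppose the receivers could coherently reset $|\chi_s\rangle$ to $|0\rangle$. Measuring $\sigma_x$ on every qubit of $s$ would give a linear functional on $\ker\kappa$, which corresponds to a unique codeword. This amounts to measuring in the basis $|C|^{-1/2}\sum_s(-1)^{x\cdot s}|s\rangle$, and it succeeds with probability $p^*$.

No reset is needed to decode a single bit $x_j$. Treat $x_j=0$ as one more crossing check when forming the register. Averaging over the codewords with a given value of $x_j$ removes all coherence between different $s$. Thus $s$ can be measured and sent classically, after which the Helstrom measurement acts on the $(m+1)$-qubit register alone.

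## 3 A lower bound for block decoding

**Theorem 1.** *Fix $\theta\in(0,\pi/2)$ and $k\ge2$, and write $S=2^m$. For all large $m$ there is a linear code of length $n=\Theta(m^2S)$ with a trellis of at most $2S$ states, divided into $k$ consecutive segments with $m$ crossing checks, such that $p^*=1-o(1)$ and every $q$-qubit decoder satisfies*

$$\sqrt p\le O(m^{-1/4})+(q+1)\,S^{-\frac{k-1}{2k}+o(1)}.$$

*The asymptotic terms refer to $m\to\infty$ and depend only on $\theta$ and $k$.*

Given $\gamma>0$, choose $k>1/(2\gamma)$. Since $n=S^{1+o(1)}$, any decoder sending at most $n^{1/2-\gamma}$ qubits over each edge of this trellis has $p\to0$.

The idea is that each receiver's string $e_l$ defines a random list of plausible values of $a$, and $|\chi_s\rangle$ lives mostly on the intersection of these lists. Under $P$ the lists are independent. But (2) holds on every coset, including the extremely unlikely ones on which the lists are strongly correlated. A decoder with small $q$ cannot do well on typical cosets while obeying (2) on the others.

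### 3.1 The codes

Let $r$ be the least integer for which $F=\cos^r\theta$ satisfies $SF^2\le1$, so that $SF^2>\cos^2\theta$. Let $M$ be the largest integer with

$$\beta^2:=MSF^2\le\tfrac2k\ln S-m^{7/8}.$$

Then $\beta^2$ is within one of the right-hand side, and $r,M=\Theta(m)$. Let $H$ be the $m\times MS$ matrix having each $y\in\mathbb Z_2^m$ as a column exactly $M$ times. Take the outer code

$$C=\{(x_1,\dots,x_k):Hx_1+\dots+Hx_k=0\},$$

and transmit each of its bits $r$ times in succession. The length is $kMSr=\Theta(m^2S)$. The partial syndrome and the bit currently being repeated serve as the trellis state.

The two possible outputs of a repetition block have overlap $F$, and a local isometry identifies them with two qubit states. We may therefore work with $C$ itself on the channel of overlap $F$. Its dual consists of the $S$ vectors $d_a=(H^Ta,\dots,H^Ta)$.

From now on $\mathbb E$ refers to uniformly random strings. For one receiver's string define the likelihood ratio and a cutoff,

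$$\lambda(e)=\prod_{j=1}^{MS}\big(1+(-1)^{e_j}F\big),\qquad\Lambda=\exp\big(\tfrac12\beta^2+\beta^{3/2}\big).$$

As $\beta^{3/2}=O(m^{3/4})$, we have $\Lambda^k=o(S)$. Under the distribution with density $\lambda$, the sum $\ln\lambda$ has mean $MS(F^2/2+O(F^4))=\beta^2/2+o(1)$ and variance $O(\beta^2)$. Chebyshev's inequality gives

$$\mathbb E\big[\lambda\,\mathbb 1[\lambda>\Lambda]\big]=O(1/\beta)=O(m^{-1/2}).\tag{6}$$

To see that the code is reliably decodable, put

$$L(e)=\prod_l\lambda(e_l)\mathbb 1[\lambda(e_l)\le\Lambda],\qquad Y(e)=\frac1S\sum_aL(e+d_a).$$

Then $Y(e)\le|C|\bar P(e+C^\perp)$, so (4) gives $p^*\ge(\mathbb E\sqrt Y)^2$. By (6), $\mathbb EY=1-o(1)$. For $a\ne0$ exactly half the entries of $H^Ta$ equal one, whence

$$\mathbb E[\lambda(e_l)\lambda(e_l+H^Ta)]=(1-F^4)^{MS/2}\le1.$$

Together with $\mathbb EL^2\le\Lambda^k$, this gives $\mathbb EY^2\le1+\Lambda^k/S$. By Hölder's inequality, $p^*\ge(\mathbb EY)^3/\mathbb EY^2=1-o(1)$.

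### 3.2 Random lists

We now attach to one receiver's uniformly random string $e$ a random list, described by bits $\xi=(\xi_a)_{a\in\mathbb Z_2^m}$. It will have three properties.

1. The $\xi_a$ are independent, and each equals one with probability $\delta=S^{-1/k+o(1)}$.
2. For each $a$, the law of $(e,\xi)$ is invariant under $e\mapsto e+H^Ta$, $\xi_b\mapsto\xi_{b+a}$.
3. The function $w(e,\xi)=\sqrt{\lambda(e)}\,\mathbb 1[\lambda(e)\le\Lambda]\,\xi_0$ satisfies $\mathbb Ew^2=1-O(m^{-1/2})$.

Let $U_y=M^{-1/2}\sum_j(-1)^{e_j}$, where $j$ runs over the columns equal to $y$. Couple $U_y$ to a standard normal variable $g_y$ by matching quantiles, independently for each $y$. This coupling is invariant under changing both signs. Since $M\to\infty$ and the second moments agree, the central limit theorem gives $\mathbb E[U_yg_y]\to1$. The variables

$$G_a=S^{-1/2}\sum_y(-1)^{a\cdot y}g_y$$

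are independent standard normals, because the transformation is orthogonal. Adding $H^Ta$ to $e$ multiplies $U_y$ by $(-1)^{a\cdot y}$. Doing the same to $g_y$ sends $G_b$ to $G_{b+a}$.

Now reweight the joint law by $\lambda(e)=\prod_y\lambda_y$, where $\lambda_y$ collects the columns equal to $y$. The $g_y$ remain independent. We have $\lambda_y=1+F\sqrt M\,U_y$ up to a remainder of squared $L^2$ norm

$$(1+F^2)^M-1-MF^2=O(M^2F^4),$$

and $MF^2=\beta^2/S\to0$. The new mean of $g_y$ is therefore $F\sqrt M(1+o(1))$. Its new second moment is $\mathbb E[g_y^2\lambda_y]\le\sqrt3\,(1+F^2)^{M/2}\le2$. Hence $G_0$ has new mean $\beta'=\beta(1+o(1))$ and variance at most two.

Set $\xi_a=\mathbb 1[G_a\ge\beta'-\sqrt\beta]$. The Gaussian tail gives $\delta=\exp(-\frac12\beta^2(1+o(1)))$, which is property 1. Property 2 follows from the symmetry above. Property 3 follows from (6) and Chebyshev's inequality for $G_0$ under the reweighted law.

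### 3.3 Simplifying the decoder

Give each receiver an independent pair $(e_l,\xi_l)$, and put $W=\prod_lw(e_l,\xi_l)$. For large $m$ we have $0\le W\le\Lambda^{k/2}\le\sqrt S$. Write $D=2^q$. We will replace the decoder by a single function $v$ satisfying

$$\sum_a|v(e+d_a)|^2\le1\quad\text{for every }e,\tag{7}$$

$$v(e)=\sum_jb_j\prod_l\alpha_{jl}(e_l),\qquad|\alpha_{jl}|\le1,\qquad\sum_j|b_j|\le(DS^2)^k,\tag{8}$$

$$\sqrt p\le\sqrt S\,\big|\mathbb E[vW]\big|+O(m^{-1/4}).\tag{9}$$

Since $|C|=2^{kMS}/S$, equation (3) provides a unit vector $(c_i)$ for which $v^0=\sum_ic_iv_i$ obeys

$$\sqrt p=\sqrt S\;\mathbb E\Big[v^0(e)\prod_l\sqrt{\lambda(e_l)}\Big].$$

By (2), the vectors $(v_i(e+d_a))_i$ are orthonormal as $a$ varies. Bessel's inequality thus gives (7) for $v^0$, and in particular $\mathbb E|v^0|^2\le1/S$. By property 3, the $L^2$ distance from $\prod_l\sqrt{\lambda(e_l)}$ to $W$ is $O(m^{-1/4})$. The Cauchy–Schwarz inequality now gives (9) for $v^0$.

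To obtain (8) we truncate in a way that respects the cosets. For each $i$ and $l$, the factors of $v_i$ belonging to receiver $l$ span a space of dimension at most $D$. Choose an orthonormal basis of it in $L^2$ of the uniform distribution. The coefficients of $v_i$ in the product basis have total modulus at most $D^{k/2}\|v_i\|_2$. Moreover, (2) gives $\sum_i\|v_i\|_2^2=1$, so

$$\sum_i|c_i|\,\|v_i\|_2\le1.$$

Put $B=\sqrt D\,S^2$. Let $I_i(e)$ indicate that $|\alpha(e_l+H^Ta)|\le B$ for every $l$, every $a$, and every function $\alpha$ in the basis chosen for $(i,l)$. This is a product of local indicators, and it is constant on cosets of $C^\perp$. By Markov's inequality, it vanishes with probability at most $kDS/B^2=kS^{-3}$.

Take $v=\sum_ic_iI_iv_i$. On each coset the coefficients $c_iI_i$ form a fixed vector of norm at most one, so (7) still holds. Dividing each truncated basis function by $B$ gives (8), since $D^{k/2}B^k=(DS^2)^k$. Finally,

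$$\sqrt S\,\big|\mathbb E[(v^0-v)W]\big|\le S\sum_i|c_i|\,\|v_i\|_2\sqrt{kS^{-3}}\le\sqrt{k/S},$$

which preserves (9).

### 3.4 Correlating the lists

Let $\mu_0$ be the law of $k$ independent Bernoulli($\delta$) bits, and let $\mu_1$ be the law of $k$ copies of one such bit. For complex $z$ put $\mu_z=(1-z)\mu_0+z\mu_1$. It gives the all-ones string the weight

$$u=\delta^k+z(\delta-\delta^k).$$

Let $\mathbb E_z$ denote summation over all $(e_l,\xi_l)$ with weights

$$\prod_a\mu_z(\xi_{1,a},\dots,\xi_{k,a})\prod_l\Pr(e_l\mid\xi_l).$$

Then $\mathbb E_0=\mathbb E$. By (9), our task is to bound the polynomial $h(z)=\sqrt S\,\mathbb E_z[vW]$ at $z=0$.

First suppose $0\le u\le\delta$. Then $\mu_z$ is a probability distribution for large $m$. This is clear when $0\le z\le1$. When $z<0$, only the all-zeros string needs checking, and its weight is at least $(1-\delta)^k-|z|>0$ because $|z|=O(\delta^{k-1})$. By property 2, the law of $e$ under $\mathbb E_z$ is invariant under adding any $d_a$. So (7) gives $\mathbb E_z|v|^2\le1/S$. Also $\mathbb E_zW^2\le Su$, because $W$ vanishes unless $\xi_{l,0}=1$ for all $l$. Therefore

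$$|h(z)|\le\sqrt{Su}\qquad\text{for }0\le u\le\delta.\tag{10}$$

Next we need a bound for complex $z$. We claim there is a $\zeta\in(0,1)$, depending only on $k$, such that any functions with $|f_l|\le1$ satisfy

$$\Big|\mathbb E_z\prod_lf_l(\xi_l)\Big|\le1\qquad\text{for }|z|\le\zeta.\tag{11}$$

The argument uses the noise operator $T_tf=\mathbb Ef+t(f-\mathbb Ef)$ on one Bernoulli($\delta$) bit, with $t$ complex as in complex hypercontractivity [16]. Consider the function $\Phi(x)=|1+x|^k-1-k\operatorname{Re}x$ on $\mathbb C$. It is positive away from zero by strict convexity, has a positive definite Hessian at zero, and grows like $|x|^k$. It is therefore bounded above and below by positive multiples of $|x|^2+|x|^k$. Consequently there is a $\rho\in(0,1)$, depending only on $k$, with $\Phi(tx)\le\Phi(x)$ for all $x$ and all $|t|\le\rho$.

For $g$ of mean zero this gives $\mathbb E|1+tg|^k\le\mathbb E|1+g|^k$. By scaling, $T_t$ is a contraction on $L^k$, the case $\mathbb Ef=0$ being immediate. Applying one factor at a time shows that any tensor product of such operators is also a contraction.

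Set $\zeta=\rho^k/(2k)$. For $|z|\le\zeta$, let $t=\rho e^{i\varphi}$ be random with density

$$\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{j=1}^kz\rho^{-j}e^{-ij\varphi}\Big)\ge0.$$

Each of $t,t^2,\dots,t^k$ has mean $z$. Thus a polynomial $Q(t)$ of degree at most $k$ has mean $(1-z)Q(0)+zQ(1)$. For functions of one bit, take $Q(t)=\mathbb E_\xi\prod_l(T_tf_l)(\xi)$. Its mean is exactly the sum of $\prod_lf_l$ against $\mu_z$. By multilinearity, functions of all $S$ bits satisfy

$$\mathbb E_z\prod_lf_l(\xi_l)=\mathbb E_{(t_a)}\,\mathbb E_\xi\prod_l\Big(\bigotimes_aT_{t_a}\,f_l\Big)(\xi),$$

where the $t_a$ are independent copies of $t$ and $\xi$ is a single random list. Hölder's inequality bounds the modulus by $\prod_l\|f_l\|_k\le1$, proving (11).

Apply (11) to each term of (8), with $f_l(\xi_l)=\Lambda^{-1/2}\,\mathbb E[\alpha_{jl}w\mid\xi_l]$. This yields

$$|h(z)|\le S(DS^2)^k\qquad\text{for }|z|\le\zeta.\tag{12}$$

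It remains to combine (10) and (12). Substitute $u=y^2$ and define $f(y)=h(z)/y$. Since $h$ vanishes at $u=0$, this is an odd polynomial in $y$. The point $z=0$ corresponds to $y_0=\delta^{k/2}$.

Put $R=\frac12\sqrt{\zeta\delta}$. For large $m$ we have $y_0\le R/4$, and $|y|\le R$ implies $|z|\le\zeta$. Thus $|f|\le\sqrt S$ on $[-R,R]$ by (10), while $|f|\le A:=S(DS^2)^k/R$ on the circle $|y|=R$ by (12).

Let $\tilde f$ be the Taylor polynomial of $f$ of degree

$$\Delta=\lceil\log_2(A/y_0)\rceil=O(q+m).$$

Cauchy's estimate gives $|f-\tilde f|\le A2^{-\Delta}\le y_0$ for $|y|\le R/2$. Hence $|\tilde f|\le2\sqrt S$ on $[-R/2,R/2]$.

Bernstein's inequality states that a polynomial of degree at most $\Delta$, bounded by $K$ on $[-b,b]$, has derivative at most $\Delta K/\sqrt{b^2-y^2}$ in modulus at $y\in(-b,b)$. So $|\tilde f'|\le5\Delta\sqrt S/R$ on $[0,y_0]$. Using $\tilde f(0)=0$, we conclude that

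$$|h(0)|=y_0|f(y_0)|\le\frac{6\Delta\sqrt S\,\delta^k}{R}=O(q+m)\sqrt S\,\delta^{k-1/2}\le(q+1)S^{-\frac{k-1}{2k}+o(1)}.$$

Together with (9), this proves Theorem 1. ∎

## 4 Decoders that meet the bound

The exponent in Theorem 1 is the largest possible for every $k$.

**Theorem 2.** *Fix $\theta\in(0,\pi/2)$ and $k\ge2$. For every linear code of length $n\ge2$ divided among $k$ receivers with $m$ crossing checks, and every $\epsilon\in(0,\frac12)$, there is a $q$-qubit decoder with $p\ge p^*-\epsilon$ and*

$$q=O\Big(2^{\frac{k-1}{2k}m}\,(m+\log n)\,\epsilon^{-1/k}\log\tfrac1\epsilon\Big).$$

We make no claim about the cost of the local computation. The decoder resets $|\chi_s\rangle$ in (5) by running a preparation of that state backwards. The preparation is a form of quantum rejection sampling [17], and it uses two standard tools.

- *Maximum finding* [18]. The largest of $T$ values can be found with probability at least $1/2$ using $O(\sqrt T)$ coherent evaluations.
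- *Fixed-point amplitude amplification* [19, Theorem 27 of the arXiv version]. Suppose $\Pi V|0\rangle=\alpha|\chi\rangle$ for a unitary $V$, a projector $\Pi$, and $\alpha>\alpha_0>0$. Then $|\chi\rangle$ can be prepared within norm distance $\epsilon$, phase included, with $O(\alpha_0^{-1}\log\frac1\epsilon)$ uses of $V$, $V^*$, and gates controlled by $\Pi$ or $|0\rangle\langle0|$. The circuit depends only on $\alpha_0$ and $\epsilon$.

Again write $S=2^m$. All operations below are controlled on $s$, each receiver using only its own part $s_l$. Define

$$N_l(s_l)=\sum_aP_l(s_l+d_{a,l}),\qquad p_l(a)=\frac{P_l(s_l+d_{a,l})}{N_l(s_l)},\qquad Z=\sum_a\prod_lp_l(a).$$

Then $|\chi_s\rangle=Z^{-1/2}\sum_a\sqrt{\prod_lp_l(a)}\,|a\rangle$ and $\bar P(s)=Z\prod_lN_l(s_l)$.

Choose $\tau$ by $\tau^k=\epsilon^2S^{1-k}/64$, and call $s$ good if $Z\ge\tau^k$. Each $N_l$ is invariant under adding $d_{a,l}$ and sums to $S$ over $E_l$. The bad $s$ therefore have total probability at most

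$$\tau^k\sum_{s\in\ker\kappa}\prod_lN_l(s_l)=\tau^kS^{k-1}=\epsilon^2/64.\tag{13}$$

Round $p_l(a)$ up to the nearest power of two, $\hat p_l(a)$. Since $p_l(a)\ge2^{-O(n)}$, the exponent takes $O(\log n)$ bits. Let $l^*(a)$ be the first index maximizing $\hat p_l(a)$, and put

$$b(a)=\prod_{l\ne l^*(a)}\hat p_l(a),\qquad K=\max\Big\{\tau^{k-1},\ \max_ab(a)\Big\}.$$

The receivers first compute $K$. If $b(a)>\tau^{k-1}$, then $p_l(a)>\tau/2$ for some $l$. Each receiver has fewer than $2/\tau$ such values of $a$ and can list them locally. Maximum finding over these $k$ lists, repeated $O(\log\frac1\epsilon)$ times, gives $K$ with failure probability at most $(\epsilon/16)^2$. This takes $O(\tau^{-1/2}\log\frac1\epsilon)$ reversible evaluations of $b$, each costing $O(m+\log n)$ qubits.

Given $K$, define $V$ by the following steps on a register that travels among the receivers.

1. Prepare a uniform superposition of an index $l$, and let receiver $l$ prepare $\sum_a\sqrt{p_l(a)}\,|a\rangle$.
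2. Collect the exponents of all $\hat p_j(a)$. Each receiver $j$ sets a flag qubit, with accepting amplitude $\sqrt{p_j(a)/\hat p_j(a)}$ if $j\ne l$ and one if $j=l$.
3. Set one more flag, with accepting amplitude $\sqrt{b(a)/K}$ if $l=l^*(a)$ and zero otherwise.
4. Subtract $l^*(a)$ from the index modulo $k$, and uncompute the exponents.

This costs $O(m+\log n)$ qubits. The component on which all flags accept is exactly $\sqrt{Z/(kK)}\,|\chi_s\rangle$. The register and flags end up with one receiver, so the other gates of amplitude amplification are local.

Since $b(a)$ omits the largest factor,

$$b(a)\le\Big(\prod_l\hat p_l(a)\Big)^{1-1/k}\le2^{k-1}Z^{1-1/k}.$$

For good $s$ it follows that $K\le2^{k-1}Z^{1-1/k}$. The acceptance probability is then at least $\tau/(k2^{k-1})$, and $O(\tau^{-1/2}\log\frac1\epsilon)$ uses of $V$ and $V^*$ prepare $|\chi_s\rangle$ within distance $\epsilon/8$.

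The decoder computes $K$ with all measurements deferred, applies the inverse of this preparation, and uncomputes $K$. When the computed $K$ is wrong, any amplitude exceeding one in step 3 is replaced by one. The error in $K$ contributes at most $2(\epsilon/16)$ in norm, so for good $s$ the register is reset within distance $\epsilon/4$. By (13), the bad $s$ contribute at most $\epsilon/4$ more to the whole state. The final measurement therefore succeeds with probability at least $p^*-\epsilon$. As $\tau^{-1/2}=O(\epsilon^{-1/k}S^{(k-1)/(2k)})$, Theorem 2 follows. ∎

For the codes of Theorem 1, a simpler version works with one receiver per channel output. Compress each repetition block with the variable node operation of [2], which costs one qubit per edge. Then

$$|\chi_s\rangle\propto\sum_at^{|s+d_a|/2}|a\rangle,\qquad t=\frac{1-F}{1+F},$$

and a register of $O(m)$ qubits can compute the Hamming weight $|s+d_a|$ by traveling along the trellis. Find the minimum weight $w_0$ over all $S$ values of $a$. Starting from the uniform superposition, accept $a$ with amplitude $t^{(|s+d_a|-w_0)/2}$. The acceptance probability is at least $1/S$ for every $s$.

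The same argument now gives $p\ge p^*-\epsilon$ with $O(m\sqrt S\log\frac1\epsilon)=O(\sqrt n\log\frac1\epsilon)$ qubits per edge. By contrast, the bitwise decoder of Section 2 uses $O(m)=O(\log n)$.

## 5 Application to tree codes

Cutting an edge of a tree factor graph leaves one crossing check. By Theorem 2, $O(\log n)$ qubits across that cut suffice for any fixed accuracy. The decoder of [2], however, is exactly optimal [4], and for exact optimality large messages are unavoidable even on trees.

**Theorem 3.** *For every $\theta\in(0,\pi/2)$ and $J\ge2$ there is a tree code of length $n=4J+2$ with an edge over which any decoder achieving $p=p^*$ must send at least $(n-6)/4$ qubits.*

Give the first receiver bits $x_0,\dots,x_J$ and $z_1,\dots,z_J$, with checks $x_j=x_{j-1}+z_j$. Give the second receiver a copy, and join the two by the check $x_J=x_J'$. The factor graph is a tree.

Consider the $2^J$ strings $e$ of one receiver that vanish on all the $x$ positions. Let $A_0(e)$ be the probability of the class of $e$ modulo local checks. Let $A_1(e)$ be the same quantity after flipping position $x_J$. Summing over the checks one at a time shows that $A_1(e)/A_0(e)=\varrho_J$, where

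$$\varrho_0=t,\qquad\varrho_j=g(t^{\pm1}\varrho_{j-1}),\qquad g(\varrho)=\frac{t+\varrho}{1+t\varrho},\qquad t=\tan^2\tfrac\theta2.$$

The sign is positive if $e$ vanishes at $z_j$ and negative otherwise. The map $g$ is strictly increasing, fixes one, and takes values in $(t,1/t)$. Thus $\varrho_j<1$ exactly when the sign is positive, so $\varrho_j$ determines both the sign and $\varrho_{j-1}$. It follows that $\varrho_J$ takes $2^J$ distinct values.

For two such strings $e,e'$, with ratios $\varrho,\varrho'$, let $s$ be the coset of $(e,e')$ with position $x_J'$ flipped. It is a disjoint union of two product sets, and

$$\bar P(s)=A_0(e)A_0(e')(\varrho+\varrho').$$

For each $i$, the $i$th component of $\omega_s$ is therefore a matrix in $(e,e')$ of rank at most $2^{q+1}$. Equality in (4) requires $\omega_s=\sqrt{\bar P(s)}\,c$ for one unit vector $c$ and all $s$. Choosing $i$ with $c_i\ne0$, we see that the matrix $(\sqrt{\varrho+\varrho'})$ has rank at most $2^{q+1}$.

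On the other hand, for any nonzero real vector $(b_\varrho)$ with zero sum,

$$\sum_{\varrho,\varrho'}b_\varrho b_{\varrho'}\sqrt{\varrho+\varrho'}=-\frac1{2\sqrt\pi}\int_0^\infty\Big(\sum_\varrho b_\varrho\exp(-y\varrho)\Big)^2y^{-3/2}\,dy<0,$$

since distinct exponentials are linearly independent. The rank is thus at least $2^J-1$, and so $q\ge J-1=(n-6)/4$. ∎

## 6 Discussion

We have shown that the small quantum messages of bitwise BPQM cannot in general be retained when the whole codeword is wanted. For a single cut with $S$ states, the worst-case cost of near-optimal decoding is $S^{1/4+o(1)}$ qubits, up to a factor logarithmic in the length. Along a trellis it can be $S^{1/2-\gamma}$ on some edge for any $\gamma>0$.

The result also bears on Renes's question of whether tensor network approximations can yield approximate decoders [2]. Our proof uses only completeness of the measurement and the rank of its vectors. For the codes of Theorem 1 with $k>1/(2\gamma)$, any rank-one measurement whose vectors are matrix product states along the trellis must therefore have bond dimension above $2^{n^{1/2-\gamma}}$ to succeed with constant probability. Yet the states being distinguished are product states, and a circuit of polynomial size decodes them [5].

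Several questions remain. The exponent $1/2$ is tight for our construction, but a reliability vector has $S$ entries. Is there a trellis that forces $S^{1-o(1)}$ qubits over some edge, perhaps when the number of passes is bounded? Our codes have rate $\Theta(1/\log n)$, and the bound concerns one ordering of their coordinates. It would be interesting to know whether random convolutional codes near the Holevo capacity behave in the same way. Finally, Theorem 3 leaves open how the number of qubits per edge must grow as a decoder for a tree code approaches the optimum.
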